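\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\spn}{\operatorname{span}}

\title{A Necessary and Sufficient Condition for Consistent Feature Selection with the Group Lasso in Analytic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Group Lasso is the standard way to make a neural network discard inputs. Dinh and Ho proved that adding an adaptive second stage gives consistent feature selection for every analytic network. They left open whether the Group Lasso alone would do.

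In this work, we determine exactly the input distributions for which it does. Let $S$ and $Z$ be the significant and non-significant inputs. The Group Lasso is selection consistent for all analytic networks whose first-layer bounds are not binding if and only if $(S,Z)$ has the law of $(S,BS+c)$ for a \emph{random} pair $(B,c)$ independent of $S$, and every row of $\E B$ has $\ell_1$-norm less than one. If no such pair exists, then for every norm penalty there is an identifiable network on which a non-significant input is selected with probability tending to one. This obstruction cannot be detected from correlations or from finitely many conditional moments. Failure with uncorrelated inputs occurs already for one hidden layer of two or four $\tanh$ nodes. For uniform inputs, the criterion always holds on a cube, holds on a simplex exactly when at most half of the inputs are significant, and never holds on a ball.
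\end{abstract}

\section{Introduction}

Neural networks are increasingly used in studies whose goal is to learn which inputs matter. The usual tool is the Group Lasso, which penalizes the Euclidean norm of the weights leaving each input and reports the inputs whose weights survive \citep{scardapane,feng}. Such a report can be trusted only if the procedure is selection consistent, that is, if it returns exactly the significant inputs once the sample is large.

For linear models this question is settled. Consistency of the Lasso and the Group Lasso is governed by an irrepresentable condition on the covariance of the inputs \citep{zhao,zou,bach}. For neural networks, the known guarantees mostly concern modified procedures, with adaptive weights \citep{dinha,dinhb}, concave penalties \citep{luo}, or a thresholding step \citep{li26}. In particular, \citet{dinhb} showed that the Group Lasso followed by an Adaptive Group Lasso is consistent for every analytic network, whatever the dependence among the inputs. Their experiments suggested that the first stage is inadequate on its own, and they named a rigorous answer as their first open problem.

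The linear theory does not supply that answer. It relies on a nonsingular Hessian, which makes the bias of the estimator proportional to the regularizing constant. Networks are often singular. Their bias can then be much larger, and an input that carries no information about the response may be selected because it helps to cancel this bias.

In this work, we characterize the input distributions for which the Group Lasso is consistent across all analytic networks (Theorem~\ref{thm:main}). Besides the irrepresentable condition, the non-significant inputs must follow a linear regression with random coefficients on the significant ones. This is a restriction on their whole conditional law. The main step is its necessity, which we prove for every norm penalty (Theorem~\ref{thm:norm}). For networks with a nonsingular Hessian, we show that the exact extra requirement is only an affine conditional mean. We also show that a non-affine conditional mean and a non-convex conditional variance can each defeat an ordinary shallow $\tanh$ network (Theorem~\ref{thm:tanh}).

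\section{Feature selection with norm penalties}

We work in the framework of \citet{dinhb}. A network with parameters $\alpha=(P,p,\omega,Q,q)$ maps $x\in\R^{d_0}$ to a real number through
\begin{itemize}
\item an input layer: $h=Px+p\in\R^{d_1}$;
\item any number of analytic hidden layers, whose composition we denote by $\phi(\omega,h)$;
\item an output layer: $f_\alpha(x)=Q\cdot\phi(\omega,h)+q$.
\end{itemize}
The parameters range over a cube $\mc W=[-A,A]^{n_\alpha}$, and $\phi$ is analytic near every $(\omega,h)$ with $\omega$ feasible and $h\in\R^{d_1}$. We abbreviate $\theta=(\omega,Q,q)$ and $f_\alpha(x)=F(\theta,Px+p)$. The input is split as $x=(s,z)\in\R^{n_s}\times\R^{n_z}$ with $n_s,n_z\ge1$, and correspondingly $P=(u,v)$. The estimator does not know this split.

\begin{Assumption}\label{ass}
The data $(X_i,Y_i)_{i\le n}$ are i.i.d.\ copies of $(X,Y)$. The input $X=(S,Z)$ takes values in a bounded open set $\mc X$ and has a positive continuous density there. The response is $Y=f^*(X)+\epsilon$, where $f^*=f_{\alpha^*}$, $\alpha^*\in\mc W$, and $\epsilon\sim\mc N(0,\sigma^2)$, $\sigma>0$, is independent of $X$. The function $f^*$ depends on every coordinate of $s$ and on no coordinate of $z$.
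\end{Assumption}

We call the law of $(S,Z)$ the \emph{design}. A \emph{problem} on this design is a choice of network, cube and $\alpha^*$ satisfying Assumption~\ref{ass}. It stays fixed as $n\to\infty$. We write $\|\cdot\|$ for Euclidean norms, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_X)$. The empirical risk and the excess risk are
\[
R_n(\alpha)=\frac1n\sum_{i=1}^n(f_\alpha(X_i)-Y_i)^2,\qquad \mc E(\alpha)=\|f_\alpha-f^*\|_2^2 .
\]
A \emph{norm penalty} is a function $\Omega(\alpha)=\|P\|_\star+\Omega_1(p,\theta)$, where $\|\cdot\|_\star$ is any norm and $\Omega_1$ is Lipschitz on the cube. Examples are the Lasso and the Sparse Group Lasso, with or without a fixed multiple of weight decay on the other layers. The Group Lasso (GL) is the case
\[
\Omega(\alpha)=L(\alpha):=\sum_{k=1}^{n_s}\|u^{[:,k]}\|+\sum_{l=1}^{n_z}\|v^{[:,l]}\|.
\]
A \emph{minimizer} is a global minimizer of $R_n+\lambda_n\Omega$ on $\mc W$. An \emph{oracle minimizer} minimizes the same function on $\mc W_0=\{\alpha\in\mc W:v=0\}$. Let $\mc A_n$ be the event that some minimizer lies in $\mc W_0$.

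\begin{Definition}[Consistency and inconsistency]
A penalty is \emph{selection consistent} for a problem if, for some deterministic sequence $\lambda_n\to0$, with probability tending to one every minimizer has $v=0$ and $u^{[:,k]}\ne0$ for all $k$. It is \emph{inconsistent} if no sequence $\lambda_n\to0$ gives $\PP(\mc A_n)\to1$. It is \emph{strongly inconsistent} if every such sequence gives $\PP(\mc A_n)\to0$.
\end{Definition}

Let $\mc H^*=\{\alpha\in\mc W:\mc E(\alpha)=0\}$, and let $\mc H^\circ$ be the set of points that minimize $L$ on $\mc H^*$. Both sets are compact.

\begin{Definition}[Slack and regular problems]
A problem is \emph{slack} if there is $r>0$ with the following property. Whenever $\alpha\in\mc W$ is within distance $r$ of $\mc H^\circ$ and $\|(P',p')-(P,p)\|\le r$, the function $F(\theta,P'x+p')$ is computed by a point of $\mc W$ with first-layer matrix $P'$.

A problem is \emph{regular} if $\mc H^*$ is a finite set of interior points of $\mc W$ at which the Hessian of $\mc E$ is nonsingular.
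\end{Definition}

\paragraph{Remarks.}
Slackness says only that the walls of the cube do not obstruct the first layer. It prevents a non-significant input from standing in for a weight or bias that the cube forbids. It holds if no point of $\mc H^\circ$ has a first-layer entry equal to $\pm A$, so regular problems are slack.

It also holds for every $\tanh$ network, however deep or over-parameterized, if $A>L(\alpha^*)$ and the first-layer biases may range over $[-\infty,\infty]$. Such networks fit our framework because $\tanh(h+b)=(\tanh h+\kappa)/(1+\kappa\tanh h)$ is analytic in $\kappa=\tanh b\in[-1,1]$, and $A\kappa$ can be treated as a hidden parameter.

\begin{Definition}[Conditions on the design]
Let $\beta=\operatorname{Cov}(Z,S)\operatorname{Cov}(S)^{-1}$.
\begin{itemize}
\item[(C1)] \emph{Irrepresentability:} $\sum_k|\beta^{[l,k]}|<1$ for every $l$.
\item[(C2)] \emph{Affine mean:} $\E[Z\mid S]$ is an affine function of $S$.
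\item[(C3)] \emph{Affine mixture:} $(S,Z)$ has the law of $(S,BS+c)$ for a random matrix $B$ and a random vector $c$ such that $(B,c)$ is independent of $S$.
\end{itemize}
\end{Definition}

Condition (C1) is the strong irrepresentable condition of \citet{zhao}, imposed for all sign patterns. Since $S$ is bounded and has a density, there are $c_0,C>0$ such that every deterministic pair $(B,c)$ satisfies
\begin{equation}\label{eq:equiv}
\E\|BS+c\|^2\ge c_0\|(B,c)\|^2\qquad\text{and}\qquad\|BS+c\|\le C\|(B,c)\|.
\end{equation}
As $Z$ is bounded, the random pair in (C3) is therefore bounded. Thus (C3) implies (C2), with $\beta=\E B$.

\section{Consistent and inconsistent feature selection via the Group Lasso}

The analysis rests on a single comparison. Substituting $Bs+c$ for $z$ turns any network into one with $v=0$.
\begin{itemize}
\item Under (C3), a random substitution leaves the risk unchanged on average. Under (C1), it also lowers the penalty.
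\item If (C3) fails, convex separation yields a task that $Z$ performs better than every affine function of $S$.
\end{itemize}
The difficulty lies in the second case. The model is well specified and $Z$ is useless for prediction, so the penalty itself must create the task. We build a network whose penalty can be lowered by order $t$ at the price of an error of order $t^N$, and in which keeping this error small is precisely the separating task.

Below, $C$ denotes a constant that does not depend on $n$ and may change from line to line.

\subsection{Characterizing the minimizers}

We need a generalization bound relative to the excess risk (proof in Appendix).

\begin{Lemma}[Relative generalization bound]\label{lem:gen}
For every $\delta\in(0,1)$ there is $C_\delta$ such that, with probability tending to one,
\[
|R_n(\alpha)-R_n(\alpha^*)-\mc E(\alpha)|\le\delta\,\mc E(\alpha)+C_\delta\frac{\log n}{n}\qquad\forall\alpha\in\mc W.
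\]
\end{Lemma}

\begin{Lemma}\label{lem:loc}
\begin{itemize}
\item[(i)] Every point of $\mc H^\circ$ has $v=0$ and $u^{[:,k]}\neq0$ for all $k$.
\item[(ii)] Let $\Omega$ be a norm penalty. With probability tending to one, for all $\lambda\ge0$, all minimizers and oracle minimizers of $R_n+\lambda\Omega$ satisfy $\mc E\le C(\lambda+n^{-1}\log n)$.
\item[(iii)] For GL with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, the largest distance from a minimizer to $\mc H^\circ$ tends to zero in probability.
\end{itemize}
\end{Lemma}

\begin{proof}
Part (i) follows the argument of \citet[Lemma 3.1]{dinhb}. If $\alpha\in\mc H^*$, then $f_\alpha=f^*$ on $\R^{d_0}$ by analyticity, so no column of $u$ vanishes. Evaluating at $z=0$ shows that setting $v=0$ keeps $\alpha$ in $\mc H^*$, and this lowers $L$ unless $v=0$ already.

Fix $\alpha^\circ\in\mc H^\circ\subset\mc W_0$. By Lemma~\ref{lem:gen}, a minimizer or oracle minimizer $\alpha$ satisfies
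\[
\tfrac12\mc E(\alpha)+\lambda\Omega(\alpha)\le\lambda\Omega(\alpha^\circ)+Cn^{-1}\log n.
\]
This proves (ii). In the setting of (iii) it gives $\mc E(\alpha)=o(1)$ and $L(\alpha)\le L(\alpha^\circ)+o(1)$, and compactness finishes the proof.
\end{proof}

The next lemma disposes of small regularizing constants. Let $\mc D_n=(S_i,Y_i)_{i\le n}$. The objective on $\mc W_0$ depends only on $\mc D_n$, so we can choose a $\mc D_n$-measurable oracle minimizer $\tilde\alpha_n$.

\begin{Lemma}[Effect of noise]\label{lem:noise}
Let $\Omega$ be a norm penalty, let $\lambda_n\to0$, and fix $l$. There are $c_1>0$ and a $\mc D_n$-measurable index $j$ for which $G_n=\partial R_n(\tilde\alpha_n)/\partial v^{[j,l]}$ has the following properties, conditionally on $\mc D_n$. Its standard deviation is at least $c_1/\sqrt n$ with probability tending to one, and the Kolmogorov distance from its standardized law to $\mc N(0,1)$ tends to zero in probability.

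Consequently, $\limsup\PP(\mc A_n)<1$ if $\sqrt n\lambda_n$ is bounded, and $\PP(\mc A_n)\to0$ if $\sqrt n\lambda_n\to0$.
\end{Lemma}

\begin{proof}
For $\alpha\in\mc W_0$ put $g_\alpha(s,y)=2(f_\alpha(s)-y)\nabla_hF(\theta,us+p)$. Then
\[
\nabla_{v^{[:,l]}}R_n(\tilde\alpha_n)=\frac1n\sum_{i=1}^n g_{\tilde\alpha_n}(S_i,Y_i)Z_i^{[l]}.
\]
Given $\mc D_n$, the $Z_i^{[l]}$ are independent and bounded. Their variances are $V_l(S_i)$, where $V_l(S)=\operatorname{Var}(Z^{[l]}\mid S)$ is positive a.s.\ because $X$ has a density. By the uniform law of large numbers, $n$ times the trace of the conditional covariance equals $\Phi(\tilde\alpha_n)+o_P(1)$, where
\[
\Phi(\alpha)=\E\big[\|g_\alpha(S,Y)\|^2V_l(S)\big]\ge4\sigma^2\,\E\big[\|\nabla_hF(\theta,uS+p)\|^2V_l(S)\big].
\]
The function $\Phi$ is continuous, and it is positive on the compact set $\mc H^*\cap\mc W_0$ since $f^*$ is not constant. By Lemma~\ref{lem:loc}(ii), $\tilde\alpha_n$ approaches this set. The coordinate $j$ of largest conditional variance thus satisfies the stated lower bound. The conditional third absolute moments of the centered summands add up to $O_P(n^{-2})$, so the Berry--Esseen theorem gives the normal approximation.

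On $\mc A_n$, the minima over $\mc W_0$ and $\mc W$ coincide, so $\tilde\alpha_n$ is itself a minimizer. Since $\Omega$ is Lipschitz, varying $v^{[j,l]}$ gives $|G_n|\le C\lambda_n$. Among intervals of a given length, the centered one has the largest Gaussian measure. Hence
$\PP(\mc A_n)\le\PP(|\mc N(0,1)|\le C\sqrt n\lambda_n/c_1)+o(1)$.
\end{proof}

\subsection{Inconsistency of norm penalties}

We first reduce strong inconsistency to a deterministic statement: using $z$ buys a larger reduction of the penalty for the same excess risk.

\begin{Lemma}[Shrinkage criterion]\label{lem:crit}
Let $\Omega$ be a norm penalty. Suppose there are $\Omega_0\in\R$, $N\ge2$ and $0<a<b$ such that
\begin{itemize}
\item[(i)] $\Omega_0-\Omega(\alpha)\le a\,\mc E(\alpha)^{1/(2N)}$ for every $\alpha\in\mc W_0$ with $\mc E(\alpha)$ small enough;
\item[(ii)] for every small $t>0$, some $\alpha\in\mc W$ has $\mc E(\alpha)\le t^{2N}$ and $\Omega_0-\Omega(\alpha)\ge bt$.
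\end{itemize}
Then $\Omega$ is strongly inconsistent. Moreover, there is $\lambda_0>0$ such that, with probability tending to one, no $\lambda\in[n^{-2/3},\lambda_0]$ has a minimizer in $\mc W_0$.
\end{Lemma}

\begin{proof}
Let $\nu=2N/(2N-1)\le4/3$. For $k,x>0$ we have $\min_{t\ge0}(kt^{2N}-xt)=-c_Nk^{1-\nu}x^\nu$ with $c_N>0$, and the optimal $t$ tends to zero with $x$. Choose $\delta$ so that $(1-\delta)^{1-\nu}a^\nu<(1+\delta)^{1-\nu}b^\nu$. Work on the events of Lemmas~\ref{lem:gen} and~\ref{lem:loc}(ii), and put $J=R_n-R_n(\alpha^*)+\lambda(\Omega-\Omega_0)$.

Take $\lambda_0<1$ small and $n$ large. If $\lambda\le\lambda_0$, any minimizer $\alpha\in\mc W_0$ is covered by (i), so
\[
J(\alpha)\ge-c_N(1-\delta)^{1-\nu}(a\lambda)^\nu-C_\delta n^{-1}\log n.
\]
On the other hand, (ii) gives
\[
\min_{\mc W}J\le-c_N(1+\delta)^{1-\nu}(b\lambda)^\nu+C_\delta n^{-1}\log n.
\]
If $\lambda\ge n^{-2/3}$, then $\lambda^\nu\ge n^{-8/9}$, and these bounds are incompatible for large $n$. Along the indices with $\lambda_n<n^{-2/3}$, Lemma~\ref{lem:noise} gives $\PP(\mc A_n)\to0$.
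\end{proof}

Next we turn the failure of (C3) into a polynomial. Let $\mc S$ be the projection of $\mc X$ onto the $s$-coordinates.

\begin{Lemma}[Separation]\label{lem:sep}
Suppose (C3) fails. Then there are an even $N\ge2$ and a polynomial $\Gamma(s,t,y)$ on $\R^{n_s}\times\R\times\R^{n_z}$ that is homogeneous of degree $N$ in $(t,y)$, is positive for $s\in\mc S$ and $(t,y)\ne0$, and satisfies
\[
m_1:=\E\,\Gamma(S,1,Z)^2\;<\;m_0:=\inf_{B,c}\E\,\Gamma(S,1,BS+c)^2 .
\]
Here the infimum is over deterministic pairs.
\end{Lemma}

\begin{proof}
Let $\mc C$ be the set of laws of $(S,BS+c)$ with $(B,c)$ independent of $S$. It is convex, and we claim that it is weakly closed. By \eqref{eq:equiv} and the Paley--Zygmund inequality, there is $\eta_0>0$ with $\PP(\|BS+c\|\ge\eta_0\|(B,c)\|)\ge\eta_0$ for every deterministic pair. For a random pair independent of $S$, this yields
\[
\PP(\|(B,c)\|>r)\le\eta_0^{-1}\,\PP(\|BS+c\|>\eta_0r).
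\]
So the mixing laws of a weakly convergent sequence in $\mc C$ are tight. Any of their limit points represents the limit of the sequence, which proves the claim.

The law of $(S,Z)$ is not in $\mc C$. By the Hahn--Banach theorem in the weak topology, some bounded continuous function has a smaller integral under this law than its infimum over $\mc C$. After an increasing affine change, the function is $\psi^2$ with $1\le\psi\le2$. Thus
\begin{equation}\label{eq:sep}
\|\psi(S,Z)\|_2<\inf_{B,c}\|\psi(S,BS+c)\|_2 .
\end{equation}
Let $\|Z\|\le r$ and $0<\eta<1$. Choose a polynomial $g_0$ within $\eta$ of $\psi$ on $\overline{\mc S}\times\{\|y\|\le3r\}$, and put
\[
g(s,y)=g_0(s,y)+(\|y\|/2r)^N .
\]
Take $N>\deg g_0$ even and so large that $2^{-N}\le\eta$ and $g\ge2$ on $\overline{\mc S}\times\{\|y\|\ge3r\}$. The latter is possible because $|g_0|\le C(\|y\|/2r)^{\deg g_0}$ on that set. Then $g\ge\psi-\eta>0$ on $\mc S\times\R^{n_z}$, while $g(S,Z)\le\psi(S,Z)+2\eta$. For small $\eta$, inequality \eqref{eq:sep} therefore holds with $g$ in place of $\psi$. Finally set $\Gamma(s,t,y)=t^Ng(s,y/t)$. This is a polynomial, and $\Gamma(s,0,y)=(\|y\|/2r)^N$.
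\end{proof}

\begin{Theorem}[Inconsistency of every norm penalty]\label{thm:norm}
Suppose (C3) fails. Consider networks with $d_1=d_0$, scalar $\omega$ and $Q$, and $A=2$. For every norm penalty $\Omega$ on their common parameter space, there is a problem for which $\mc H^*$ is a single interior point of $\mc W$ and $\Omega$ is strongly inconsistent.
\end{Theorem}

\begin{proof}
Take $\Gamma$ from Lemma~\ref{lem:sep}, and fix $\delta>0$ with $(1+\delta)m_1<(1-2\delta)m_0$. Split the first layer as $h=(h',h'')\in\R^{n_s}\times\R^{n_z}$. For large constants $j$ and $K$, chosen below in this order, define
\begin{gather*}
t=K\omega,\qquad w=(1+t)h',\qquad y=Kh'',\\
f_0(w)=\sum_{k=1}^{n_s}\big(e^{w_k}+kw_k\big),\qquad g_j(w)=\sqrt2\cos(jw_1),\\
f_\alpha=Q\,\big[f_0(w)+g_j(w)\,\Gamma(w,t,y)\big]+q .
\end{gather*}
Let $\alpha^*$ be given by $h'=s$, $h''=0$, $\omega=0$, $Q=1$ and $q=0$. Then $f^*=f_0(s)$.

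\emph{Step 1: $\mc H^*=\{\alpha^*\}$.} Suppose $f_\alpha=f^*$. Both sides are finite sums of polynomials times exponentials $e^{\mu\cdot x}$ with $\mu\in\mathbb C^{d_0}$, and such representations are unique. The $n_s$ nonzero real frequencies of $f^*$ can come only from the $n_s$ terms $e^{w_k}$. So $Q\ne0$, and $w_k=s_{i(k)}+b_k$ for a permutation $i$ and constants $b_k$.

The frequencies of $g_j(w)$ are then nonzero and imaginary, which forces $\Gamma(w(x),t,y(x))\equiv0$. Positivity of $\Gamma$ on the nonempty open set $\{x:w(x)\in\mc S\}$ gives $t=0$ and $y\equiv0$. The linear terms now give $Qk=i(k)$ for all $k$. Summing over $k$ gives $Q=1$, so $i$ is the identity. The exponential terms then give $b_k=0$, and finally $q=0$.

By compactness, $\mc E(\alpha)\to0$ now implies $\alpha\to\alpha^*$.

\emph{Step 2: the excess risk on $\mc W_0$.} On $\mc W_0$, both $w$ and $y=Bs+c$ are affine functions of $s$. Let $\xi$ collect $Q-1$, $q$ and the coefficients of $w-s$, and let $\zeta=(t,B,c)$. In these coordinates $f_\alpha$ does not involve $K$. Writing $\Gamma_\zeta(s)=\Gamma(s,t,Bs+c)$, we have near $\alpha^*$
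\begin{equation}\label{eq:exp}
f_\alpha-f^*=D\xi+g_j\Gamma_\zeta+O\big(\|\xi\|^2+\|\xi\|\|\zeta\|^N\big)
\end{equation}
uniformly on $\mc S$, where
\[
D\xi=\sum_k(e^{s_k}+k)(w_k-s_k)+(Q-1)f_0(s)+q.
\]
The linear map $D$ is injective. Indeed, if $D\xi=0$, the coefficient of $e^{s_k}$ gives $w_k-s_k=1-Q$. The linear terms then give $Q=1$, and hence $\xi=0$.

The functions $D\xi$ and $\Gamma_\zeta$ span a finite-dimensional space $\mc V$ that does not depend on $j$. Since $g_j^2=1+\cos(2js_1)$ and $X$ has a density, the Riemann--Lebesgue lemma lets us fix $j$ such that
\begin{gather}
\|\psi_1+g_j\psi_2\|_2^2\ge(1-\delta)\big(\|\psi_1\|_2^2+\|\psi_2\|_2^2\big)\qquad\forall\psi_1,\psi_2\in\mc V,\label{eq:rl1}\\
\E\big[g_j(S)^2\,\Gamma(S,1,Z)^2\big]\le(1+\delta)m_1.\label{eq:rl2}
\end{gather}
The remainder in \eqref{eq:exp} is $o(\|D\xi\|_2)$. Hence \eqref{eq:rl1} gives $\mc E(\alpha)\ge(1-2\delta)(\|D\xi\|_2^2+\|\Gamma_\zeta\|_2^2)$ near $\alpha^*$. By homogeneity and the definition of $m_0$, we have $\|\Gamma_\zeta\|_2^2\ge m_0t^{2N}$. By homogeneity and positivity, $\|\Gamma_\zeta\|_2\ge\|\zeta\|^N/C$. Therefore
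\begin{equation}\label{eq:bounds}
|t|\le\Big(\frac{\mc E(\alpha)}{(1-2\delta)m_0}\Big)^{1/(2N)},\qquad\|\zeta\|\le C\mc E(\alpha)^{1/(2N)},\qquad\|\xi\|\le C\mc E(\alpha)^{1/2}.
\end{equation}
Here and in the rest of the proof, $C$ does not depend on $K$.

\emph{Step 3: the penalty.} Let $\gamma=\|P^*\|_\star>0$. Recall that $h'=w/(1+t)$, $h''=y/K$ and $\omega=t/K$. So a point $\alpha\in\mc W_0$ near $\alpha^*$ is within $C(\|\xi\|+\|\zeta\|/K)$ of the point obtained from $\alpha^*$ by replacing $P^*$ with $P^*/(1+t)$. Hence
\[
\Omega(\alpha^*)-\Omega(\alpha)\le\gamma|t|+C\big(t^2+\|\xi\|+\|\zeta\|/K\big).
\]
By \eqref{eq:bounds}, $t^2+\|\xi\|=o(\mc E(\alpha)^{1/(2N)})$. Thus condition (i) of Lemma~\ref{lem:crit} holds with
\[
\Omega_0=\Omega(\alpha^*),\qquad a=\gamma\big((1-2\delta)m_0\big)^{-1/(2N)}+C/K .
\]
Now leave $\mc W_0$. For small $t>0$, take $w=s$, $y=tz$, $Q=1$ and $q=0$. Then
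\[
f_\alpha-f^*=t^Ng_j(s)\,\Gamma(s,1,z),
\]
so $\mc E(\alpha)\le(1+\delta)m_1t^{2N}$ by \eqref{eq:rl2}. The same comparison with $P^*/(1+t)$ gives $\Omega_0-\Omega(\alpha)\ge(\gamma-C/K)t$. After rescaling $t$, condition (ii) holds with
\[
b=(\gamma-C/K)\big((1+\delta)m_1\big)^{-1/(2N)}.
\]
By the choice of $\delta$, we have $a<b$ for large $K$. Lemma~\ref{lem:crit} completes the proof.
\end{proof}

\subsection{Inconsistency for shallow $\tanh$ networks}

The network above is built for the purpose. We now turn to standard ones. For regular problems, we use a version of the classical argument of \citet{zhao} and \citet{bach} (proof in Appendix).

Fix $\alpha^\circ\in\mc H^\circ$ in a regular problem, and let $\nabla'$ denote the gradient in all coordinates except $v$. The components of $\nabla'f_{\alpha^\circ}$ are linearly independent functions of $s$. Their span therefore contains a unique $\rho$ with
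\begin{equation}\label{eq:rho}
\E\big[\rho(S)\,\nabla'f_{\alpha^\circ}(S)\big]=\nabla'L(\alpha^\circ).
\end{equation}
Define $\iota_l=\E[\rho(S)\,Z^{[l]}\,\nabla_hF(\theta^\circ,u^\circ S+p^\circ)]\in\R^{d_1}$.

\begin{Lemma}\label{lem:reg}
Consider a regular problem. If $\max_l\|\iota_l\|<1$ at every point of $\mc H^\circ$, then GL is selection consistent with any $\lambda_n\to0$ such that $\sqrt n\lambda_n\to\infty$. If $\max_l\|\iota_l\|>1$ at every point of $\mc H^\circ$, then GL is inconsistent.
\end{Lemma}

Write $T=\tanh$. A \emph{$k$-node network} is $f_\alpha=q+\sum_{j=1}^kQ_jT(h_j)$, with all weights and biases trained. We use two known facts. If $h_1,\dots,h_k$ are non-constant affine functions with $h_i\neq\pm h_j$ for $i\ne j$, then $1,T(h_1),\dots,T(h_k)$ are linearly independent \citep{sussmann}. They remain so after adding all the functions $T'(h_j)$ and $x^{[i]}T'(h_j)$ \citep{fukumizu}. So if the generating network has such $h_j$, all $Q_j\ne0$, and lies in the interior of the cube, then the problem is regular. In that case $\mc H^*$ consists of its node permutations and sign flips.

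\begin{Theorem}[Inconsistency with one, two and four nodes]\label{thm:tanh}
\leavevmode
\begin{itemize}
\item[(i)] If (C2) holds and (C1) fails, then GL is inconsistent for a regular one-node problem.
\item[(ii)] If (C2) fails, then GL is inconsistent for a regular two-node problem.
\item[(iii)] Let $n_s=1$ and $V(s)=\E[(Z^{[1]})^2\mid S=s]$. Suppose that at some $s_0$ the density of $S$ is continuous and positive, and $V$ is twice differentiable with $V''(s_0)<0$. Then GL is strongly inconsistent for a slack four-node problem.
\end{itemize}
\end{Theorem}

\begin{proof}
We prove (i) here, and (ii) and (iii) in the Appendix. Choose $l$ with $\sum_k|\beta^{[l,k]}|\ge1$, and signs $e_k=\pm1$ with $e_k\beta^{[l,k]}\ge0$. Let $f^*=T(e\cdot s)$ and $A=2$, and let $\lambda_n\to0$.

By Lemma~\ref{lem:loc}(ii), with probability tending to one the oracle minimizer $\tilde\alpha_n$ is an interior point whose weights $u$ have signs $\pm e$. At this point, $\partial_pR_n=0$ and $\partial_{u_k}R_n=\mp\lambda_ne_k$. By (C2), $\E[Z^{[l]}\mid S]=b+\sum_k\beta^{[l,k]}S^{[k]}$ for a constant $b$. The derivative $G_n$ of Lemma~\ref{lem:noise} therefore satisfies
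\[
\E[G_n\mid\mc D_n]=b\,\partial_pR_n+\sum_k\beta^{[l,k]}\partial_{u_k}R_n=\mp\lambda_n\sum_k|\beta^{[l,k]}|.
\]
The event $\mc A_n$ requires $G_n\in[-\lambda_n,\lambda_n]$, and this interval lies on one side of the conditional mean. Lemma~\ref{lem:noise} gives $\PP(\mc A_n)\le\frac12+o(1)$.
\end{proof}

\paragraph{Remarks.}
Part (ii) requires no lower bound on the departure from (C2). One node has a tiny output weight, so it is cheap to shrink, and the other node uses $Z$ to repair the resulting error. Part (iii) applies even when $\E[Z\mid S]=0$. There, four nodes share the same true input weights and split apart under the penalty.

\subsection{Feature selection consistency of the Group Lasso}

We can now give the characterization.

\begin{Theorem}[Main theorem]\label{thm:main}
Fix a design as in Assumption~\ref{ass}.
\begin{itemize}
\item[(i)] GL is selection consistent for every slack problem if and only if (C1) and (C3) hold.
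\item[(ii)] GL is selection consistent for every regular problem if and only if (C1) and (C2) hold.
\end{itemize}
In each case, when the conditions hold, any $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$ can be used.
\end{Theorem}

\begin{proof}
\emph{Necessity.} For (ii), apply parts (i) and (ii) of Theorem~\ref{thm:tanh}. For (i), Theorem~\ref{thm:norm} shows that (C3) is necessary. Since (C3) implies (C2), Theorem~\ref{thm:tanh}(i) shows that (C1) is necessary too.

\emph{Sufficiency in (ii).} The $p$- and $u$-components of \eqref{eq:rho} read $\E[\rho\nabla_hF]=0$ and $\E[\rho S^{[k]}\nabla_hF]=u^{[:,k]}/\|u^{[:,k]}\|$. By (C2),
\[
\iota_l=\sum_k\beta^{[l,k]}\frac{u^{[:,k]}}{\|u^{[:,k]}\|}.
\]
Hence $\|\iota_l\|<1$ by (C1), and Lemma~\ref{lem:reg} applies.

\emph{Sufficiency in (i).} Let $(B,c)$ be the bounded random pair in (C3), taken independent of the data, and let $\E'$ denote expectation over this pair alone. For $\alpha=(u,v,p,\theta)$ define
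\[
\alpha'=(u+vB,\;0,\;p+vc,\;\theta),\qquad\text{so that}\qquad f_{\alpha'}(s,z)=f_\alpha(s,Bs+c).
\]
Write $|v|=\sum_l\|v^{[:,l]}\|$ and $\eta=1-\max_l\sum_k|\beta^{[l,k]}|>0$.

We first compare penalties. For vectors $a\ne0$ and $b$,
\[
\|a+b\|\le\frac{\|a+b\|^2+\|a\|^2}{2\|a\|}=\|a\|+\frac{a\cdot b}{\|a\|}+\frac{\|b\|^2}{2\|a\|}.
\]
Apply this with $a=u^{[:,k]}$ and $b=vB^{[:,k]}$. Near $\mc H^\circ$ the columns of $u$ are bounded away from zero. Also, $\E'B=\beta$ and $\sum_k\|v\beta^{[:,k]}\|\le(1-\eta)|v|$. So, near $\mc H^\circ$,
\begin{equation}\label{eq:pen}
\E'L(\alpha')\le L(\alpha)-\eta|v|+C|v|^2 .
\end{equation}

Next we compare risks. Let $\Delta_n(\alpha)=\E'R_n(\alpha')-R_n(\alpha)$, which is an average of $n$ i.i.d.\ terms. The triples $(S,Z,Y)$ and $(S,BS+c,Y)$ have the same law. So these terms have mean zero for every $\alpha$, and so do their gradients in $v$. The gradients are bounded by $C(1+|Y_i|)$ and are Lipschitz in $\alpha\in\mc W$ with a constant of the same form.

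A class of functions that is Lipschitz in a bounded Euclidean parameter, with square-integrable envelope and Lipschitz constant, is Donsker \citep[Example 19.7]{vdv}. Thus $\sup_{\mc W}\|\nabla_v\Delta_n\|=O_P(n^{-1/2})$. Since $\Delta_n$ vanishes on $\mc W_0$, we get
\begin{equation}\label{eq:risk}
|\Delta_n(\alpha)|\le M_n|v|\qquad\forall\alpha\in\mc W,\qquad\text{with }M_n=O_P(n^{-1/2}).
\end{equation}

Let $J=R_n+\lambda_nL$, and let $\alpha$ be any minimizer. By Lemma~\ref{lem:loc}, its distance to $\mc H^\circ$ and the norm $|v|$ are $o_P(1)$, uniformly over minimizers. By slackness, with probability tending to one, every realization of $\alpha'$ has the same output map and penalty as some point of $\mc W$. Hence $J(\alpha')\ge J(\alpha)$. Together with \eqref{eq:pen} and \eqref{eq:risk}, this gives
\[
0\le\E'J(\alpha')-J(\alpha)\le-\lambda_n|v|\,\big(\eta-C|v|-M_n/\lambda_n\big).
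\]
The bracket tends to $\eta>0$ in probability, so $v=0$ with probability tending to one. The columns of $u$ are nonzero by parts (i) and (iii) of Lemma~\ref{lem:loc}.
\end{proof}

\subsection{Examples}

Call a design \emph{safe} if GL is selection consistent for every slack problem on it.

\paragraph{The cube.} If $Z$ is independent of $S$, then (C3) holds with $B=0$, and (C1) holds too. So the uniform law on a cube is safe for every split of the inputs.

\paragraph{The simplex.} Let $X$ be uniform on $\{x:x^{[i]}>0,\ \sum_ix^{[i]}<1\}$. Then $Z=(1-\sum_kS^{[k]})\,U$, where $U$ is uniform on the $n_z$-dimensional simplex and independent of $S$. So (C3) holds with a random slope, and $\beta^{[l,k]}=-1/(n_z+1)$. The design is safe if and only if $n_s\le n_z$.

\paragraph{The ball.} No design whose domain is the unit ball is safe. Under (C3), almost every $(B,c)$ would satisfy $\|s\|^2+\|Bs+c\|^2\le1$ for all $\|s\|\le1$. Then $Bs+c$ would vanish on the unit sphere, hence everywhere, and $Z$ would be zero.

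For the uniform law on the ball, $\E[Z\mid S]=0$, so GL is consistent for every regular problem. Yet when $n_s=1$ we have $V(s)=(1-s^2)/(d_0+1)$, and GL is strongly inconsistent for a four-node $\tanh$ network. An analysis that assumes a nonsingular Hessian cannot see this failure.

\paragraph{Nearly independent inputs.} On $(-1,1)^2$, consider the density $\frac14(1+\eta\cos(s)\,\ell_k(z))$, where $0<\eta<1$ and $\ell_k$ is the Legendre polynomial of degree $k\ge1$. The inputs are uncorrelated, and the first $k-1$ conditional moments of $Z$ are those of the uniform design. But $\E[\ell_k(Z)\mid S]=\eta\cos(S)/(2k+1)$, whereas (C3) would make this a polynomial in $S$. So the design is not safe, however small $\eta$ and however large $k$. For $k=1$, two $\tanh$ nodes already defeat GL.

\section{Conclusions and Discussions}

We have identified the designs on which the Group Lasso selects features consistently for all slack analytic problems. They are the affine mixtures that satisfy the irrepresentable condition. The class contains the designs with $Z$ independent of $S$, but an arbitrarily small perturbation can leave it. Outside the affine mixtures, no other norm penalty succeeds either. This confirms the suspicion of \citet{dinhb} and marks its exact scope: on these designs, their second stage cannot be replaced by a better choice of norm or of the sequence $\lambda_n$.

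\subsection{Comparison to related works}

The model and the question come from \citet{dinhb}. Condition (C1), and the optimality argument in Lemma~\ref{lem:reg}, come from the linear theory \citep{zhao,zou,bach}. The bound $1/2$ in Theorem~\ref{thm:tanh}(i) parallels a result of \citet{wainwright}. Condition (C2) is a form of the linearity condition of \citet{liduan}, who also compare a fit with its average over the irrelevant directions. \citet{neykov} study support recovery by the linear Lasso in single-index models with Gaussian inputs. \citet{ruan} show that population minimizers of a compositional kernel model discard independent noise features. Condition (C3) is the random coefficient regression model studied, for example, by \citet{beran}. We are not aware of an earlier link between it and feature selection. The second-order expansion for splitting nodes, used in Theorem~\ref{thm:tanh}(iii), goes back to \citet{fukamari}.

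Later consistency results for networks change the estimator or add hypotheses. \citet{luo} use concave penalties and assume local strong convexity in the relevant parameters. \citet{li26} threshold the Group Lasso estimate. \citet{xu} treat additive networks under a mutual incoherence assumption. \citet{tan} use norm penalties, but assume that the penalty carried by the spurious part of the estimate is either zero or above a given level. For general non-identifiable models, \citet{yoshida} treat bridge and adaptive penalties. These works give sufficient conditions. To our knowledge, Theorem~\ref{thm:main} is the first necessary and sufficient condition on the design for a class of neural networks.

\subsection{Future works}

Theorem~\ref{thm:main} concerns all problems on a design at once, and GL may still succeed for a particular problem on an unsafe design. It would be interesting to know the exact class of designs for a fixed activation, such as $\tanh$ networks of all depths. Our results show that (C1) and (C3) suffice for this class, while (C1) and (C2) are necessary but not sufficient.

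We have kept the network fixed and studied global minimizers with $\lambda_n\to0$. Lemma~\ref{lem:crit} also rules out every data-driven choice of $\lambda$ in $[n^{-2/3},\lambda_0]$, but we do not treat data-driven choices outside that range. Another open question is whether the affine mixture condition also governs the stationary points reached by proximal gradient descent.

\section*{Broader Impact}

Inputs selected by a network are often read as scientific findings. Our results show that small correlations among the inputs do not justify this reading for the Group Lasso, even with unlimited data. When little is known about the dependence among the inputs, an adaptive procedure is the safer choice.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:gen}}

Let $\Delta=f_\alpha(X)-f^*(X)$, which is bounded uniformly in $\alpha$. Then $R_n(\alpha)-R_n(\alpha^*)$ is an average of $n$ independent copies of $U=\Delta^2-2\epsilon\Delta$, and $\E U=\mc E(\alpha)$. Since $\epsilon$ is Gaussian and independent of $X$, we have $\E|U|^k\le k!\,C^k\mc E(\alpha)$ for $k\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
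\[
|R_n(\alpha)-R_n(\alpha^*)-\mc E(\alpha)|\le C\Big(\sqrt{\mc E(\alpha)x/n}+x/n\Big)\le\delta\,\mc E(\alpha)+C_\delta\,x/n .
\]
Take $x=(n_\alpha+1)\log n$, and use a union bound over a $1/n$-net of $\mc W$ with $O(n^{n_\alpha})$ points. The functions $\mc E$ and $R_n$ are Lipschitz with constant $C(1+n^{-1}\sum_i|\epsilon_i|)$, which is below a fixed number with probability tending to one. Passing from the net to $\mc W$ therefore costs $O(1/n)$. \qed

\subsection{Proof of Lemma \ref{lem:reg}}

First let $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$, and fix $\alpha^\circ\in\mc H^\circ$. The Hessian of $R_n$ converges uniformly in probability to that of $\mc E$. At $\alpha^\circ$, the latter is the positive definite matrix $2\E[\nabla f_{\alpha^\circ}\nabla f_{\alpha^\circ}^\top]$. So, with probability tending to one, $J=R_n+\lambda_nL$ is strongly convex, with a fixed modulus, on a fixed closed ball $\mc B\subset\mc W$ around $\alpha^\circ$.

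Let $\bar\alpha$ minimize $J$ on $\mc B\cap\mc W_0$. Since $\nabla R_n(\alpha^\circ)=O_P(n^{-1/2})=o_P(\lambda_n)$, strong convexity gives $\bar\alpha-\alpha^\circ=O_P(\lambda_n)$. Put $g=(\bar\alpha-\alpha^\circ)\cdot\nabla f_{\alpha^\circ}$, which lies in the span of the components of $\nabla'f_{\alpha^\circ}$. By Taylor's formula,
\[
\nabla R_n(\bar\alpha)=2\E[g\,\nabla f_{\alpha^\circ}]+o_P(\lambda_n).
\]
The stationarity condition $\nabla'R_n(\bar\alpha)=-\lambda_n\nabla'L(\bar\alpha)$ and \eqref{eq:rho} yield $2g=-\lambda_n\rho+o_P(\lambda_n)$. The $v$-components of the display then give
\[
\nabla_{v^{[:,l]}}R_n(\bar\alpha)=-\lambda_n\big(\iota_l+o_P(1)\big).
\]
By convexity, $\bar\alpha$ is the unique minimizer of $J$ on $\mc B$ if all these vectors have norm at most $\lambda_n$. Otherwise it is not a minimizer. By Lemma~\ref{lem:loc}(iii), with probability tending to one all minimizers lie in the finitely many balls $\mc B$. This proves the first assertion.

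Under the second hypothesis, the same argument gives $\PP(\mc A_n)\to0$. An arbitrary sequence $\lambda_n\to0$ has a subsequence along which $\sqrt n\lambda_n$ either tends to infinity or is bounded, and Lemma~\ref{lem:noise} covers the bounded case. \qed

\subsection{Proof of Theorem \ref{thm:tanh}(ii)}

Fix $l$ such that the bounded function $m(s)=\E[Z^{[l]}\mid S=s]$ is not a.s.\ affine. All spans and projections below are taken in $L^2(P_S)$, and $p_S$ is the density of $S$.

\paragraph{The first node.}
For $\kappa\in\{1,2\}$, let
\[
h_1=\kappa\sum_ks_k,\qquad g=m\,T'(h_1),\qquad\mc T_1=\spn\{1,\,T(h_1),\,T'(h_1),\,s_kT'(h_1):k\le n_s\}.
\]
If $g\in\mc T_1$, then dividing by $T'(h_1)=\cosh^{-2}h_1$ shows that $m$ is an affine function plus a combination of $e^{2h_1}$ and $e^{-2h_1}$. If this held for both values of $\kappa$, linear independence of exponentials would make $m$ affine. So we can fix $\kappa$ such that the component $g^\circ$ of $g$ orthogonal to $\mc T_1$ is nonzero.

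\paragraph{The second node.}
For a unit vector $e$, let $H(t)=\E[g^\circ(S)\operatorname{sign}(e\cdot S-t)]$. If $H\equiv0$ for all $e$, then every one-dimensional projection of the signed measure $g^\circ\,dP_S$ vanishes. Its Fourier transform then vanishes, contradicting $g^\circ\ne0$. Fix $e$ with $H\not\equiv0$.

For bounded $\psi$, let $I_t(\psi)$ be the integral of $\psi p_S$ over the hyperplane $\{e\cdot s=t\}$. This is an integrable function of $t$. At each of its Lebesgue points, and for every $k$ with $|k(x)|\le Ce^{-|x|}$,
\begin{equation}\label{eq:leb}
\tau\,\E\big[\psi(S)\,k(\tau(e\cdot S-t))\big]\longrightarrow I_t(\psi)\int_\R k\qquad\text{as }\tau\to\infty
\end{equation}
\citep[Chapter I, Theorem 1.25]{stein}.

The function $H$ is absolutely continuous, with $H'(t)=-2I_t(g^\circ)$ a.e. It vanishes for large $|t|$ because $\E g^\circ=0$. So $H^2$ is not constant, and $H(t)I_t(g^\circ)\ne0$ on a set of positive measure. Choose $t$ in this set so that \eqref{eq:leb} holds for all products $\psi$ of two elements of the finite-dimensional space spanned by $g$, $\mc T_1$ and the affine functions. Then $H(t)\ne0$ and $0<I_t(1)<\infty$. Put
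\[
h_2=\tau(e\cdot s-t),\qquad\chi=\operatorname{sign}(e\cdot s-t).
\]

\paragraph{The projection of $g$.}
Let $\mc T=\mc T_1+\spn\{T(h_2),T'(h_2),s_kT'(h_2):k\le n_s\}$. Let $\mc L$ be the space of affine functions that are constant in the direction $e$. Write the projection of $g$ on $\mc T$ as
\[
g_1+a\,T(h_2)+(b+\gamma h_2)\,T'(h_2),\qquad g_1\in\mc T_1,\quad b\in\mc L,\quad a,\gamma\in\R .
\]
The residual is orthogonal to $\mc T_1$, to $T(h_2)$, to $\tau b'T'(h_2)$ for $b'\in\mc L$, and to $\tau h_2T'(h_2)$. These conditions form a square linear system for $(g_1,a,b,\gamma)$.

Let $\tau\to\infty$. Then $T(h_2)\to\chi$ in $L^2$, and the odd functions $TT'$, $xT'$ and $xT'^2$ have integral zero. By \eqref{eq:leb}, the coefficients of the system converge to those of
\begin{align*}
&g-g_1-a\chi\ \perp\ \mc T_1+\R\chi,\\
&I_t(bb')\int T'^2=I_t\big((g-g_1)b'\big)\int T'\qquad\forall b'\in\mc L,\\
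&I_t(1)\Big(a\int xTT'+\gamma\int x^2T'^2\Big)=0 .
\end{align*}
This system is block triangular. It is invertible, because $\langle g^\circ,\chi\rangle=H(t)\neq0$ implies $\chi\notin\mc T_1$, and because $I_t(b^2)>0$ for nonzero $b\in\mc L$. Its solution has $a=H(t)/\operatorname{dist}(\chi,\mc T_1)^2\ne0$. Since $\int xTT'>0$, its last component $\gamma_\infty$ is also nonzero.

The solutions for finite $\tau$ converge to this one. So the coefficient of $s_kT'(h_2)$ in the projection of $g$ is $r_k=\tau(\gamma_\infty e_k+o(1))$. With $U_k=(\kappa^2+\tau^2e_k^2)^{1/2}$, we get
\[
\Lambda:=\sum_kr_k\frac{\tau e_k}{U_k}=\tau\Big(\gamma_\infty\sum_k|e_k|+o(1)\Big).
\]
Fix $\tau$ so large that $\Lambda\ne0$ and $h_2\ne\pm h_1$.

\paragraph{The problem.}
Let $f^*=T(h_1)+\delta\,T(h_2)$ with $0<\delta<1$, and let $A$ exceed the absolute values of all its parameters. The problem is regular. Every $s_k$ is significant, because $\kappa\neq0$ and $T'(h_1)$, $T'(h_2)$ are linearly independent. Equation \eqref{eq:rho} says that $\rho\in\mc T$ is orthogonal to $1$, $T(h_i)$ and $T'(h_i)$ for $i=1,2$, and that
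\[
\langle\rho,s_kT'(h_1)\rangle=\frac{\kappa}{U_k},\qquad\langle\rho,s_kT'(h_2)\rangle=\frac{\tau e_k}{\delta U_k}.
\]
The first coordinate of $\iota_l$ is $\langle\rho,g\rangle$. Here $g$ may be replaced by its projection on $\mc T$, which does not depend on $\delta$. So this coordinate equals $\Lambda/\delta$ plus a constant, and $\|\iota_l\|>1$ for small $\delta$. Node permutations and sign flips preserve $\|\iota_l\|$, so Lemma~\ref{lem:reg} applies. \qed

\subsection{Proof of Theorem \ref{thm:tanh}(iii)}

Let $h=\tau(s-s_0)$, and let $\Pi$ be the orthogonal projection of $L^2(P_X)$ on
\[
\mc T=\spn\{1,\,T(h),\,T'(h),\,hT'(h)\}.
\]
For bounded functions $g_1,g_2$ of the input, define
\[
\langle g_1,g_2\rangle_*=\big\langle(I-\Pi)(g_1T''(h)),\;g_2T''(h)\big\rangle .
\]
Thus $\|g\|_*$ is the distance from $gT''(h)$ to $\mc T$. A nonzero polynomial in $h$ times $T''(h)$ has triple poles in the complex plane, and no element of $\mc T$ does. So $\|\cdot\|_*$ is a norm on polynomials in $h$ of degree at most two.

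\paragraph{Step 1: a quadratic that is improved by $z$.}
Let $g_\tau=(h-m_\tau)^2+d_\tau$ minimize $\|\cdot\|_*$ among monic quadratics in $h$. It is $*$-orthogonal to affine functions of $s$. We claim that, for large $\tau$,
\begin{equation}\label{eq:claim}
d_\tau>0\qquad\text{and}\qquad\langle g_\tau,V\rangle_*<0 .
\end{equation}

Let $\Pi_\infty$ be the projection of $L^2(\R)$ on $\spn\{T',xT'\}$, and put $[k_1,k_2]=\int_\R k_2T''\,(I-\Pi_\infty)(k_1T'')$. If $k_{i,\tau}\to k_i$ pointwise and $|k_{i,\tau}(x)|\le C(1+x^2)$, then
\begin{equation}\label{eq:lim}
\frac{\tau}{p_S(s_0)}\,\langle k_{1,\tau}(h),k_{2,\tau}(h)\rangle_*\longrightarrow[k_1,k_2].
\end{equation}
To see this, multiply the exponentially decaying functions $T'(h)$, $hT'(h)$ and $k_{i,\tau}(h)T''(h)$ by $(\tau/p_S(s_0))^{1/2}$. Their mutual inner products converge to those in $L^2(\R)$. Their inner products with $1$ and $T(h)$ are $O(\tau^{-1/2})$. The Gram matrix of $1$ and $T(h)$ converges to that of $1$ and $\operatorname{sign}(s-s_0)$, which is invertible. So \eqref{eq:lim} follows from continuity of the Schur complement.

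The form $[\cdot,\cdot]$ is positive definite on quadratics, by the same pole argument, and $[x,1]=[x,x^2]=0$ by parity. We need the sign of $[x^2,1]$. Let $M_k=\int x^2\operatorname{sech}^kx\,dx$. Integrate the identity
\[
(\operatorname{sech}^k)''=k^2\operatorname{sech}^k-k(k+1)\operatorname{sech}^{k+2}
\]
against $x^2$, and use $M_2=\pi^2/6$, $\int\operatorname{sech}^2=2$ and $\int\operatorname{sech}^4=4/3$. This gives $M_4=(\pi^2-6)/9$ and $M_6=(4\pi^2-30)/45$. Hence
\[
\int x^2T''^2=4(M_4-M_6)=\frac{4\pi^2}{45},\qquad\int x^2T'^2=M_4.
\]
Integration by parts gives $\int xT'T''=-2/3$ and $\int x^3T'T''=-3M_4/2$. The odd functions $T''$ and $x^2T''$ are orthogonal to $T'$. Therefore
\[
[x^2,1]=\frac{4\pi^2}{45}-\frac{(2/3)(3M_4/2)}{M_4}=\frac{4\pi^2}{45}-1<0 .
\]
By \eqref{eq:lim}, the coefficients of $g_\tau$ converge to those of $g_\infty=x^2-[x^2,1]/[1,1]$, whose constant term is positive. This proves the first half of \eqref{eq:claim}.

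For the second half, let
\[
V_\tau(x)=\tau^2\big(V(s_0+x/\tau)-V(s_0)-V'(s_0)x/\tau\big).
\]
Since $V$ is bounded and twice differentiable at $s_0$, we have $|V_\tau(x)|\le Cx^2$ and $V_\tau(x)\to V''(s_0)x^2/2$. As $g_\tau$ is $*$-orthogonal to affine functions, \eqref{eq:lim} gives
\[
\frac{\tau^3}{p_S(s_0)}\langle g_\tau,V\rangle_*\longrightarrow\frac{V''(s_0)}2[g_\infty,x^2]=\frac{V''(s_0)}2[g_\infty,g_\infty]<0 .
\]

Fix $\tau$ satisfying \eqref{eq:claim}. Write $m=m_\tau$, $d=d_\tau$, $\mu=\|g_\tau\|_*>0$ and $z_1=z^{[1]}$, and let $G=g_\tau+\kappa^2z_1^2$. Conditioning on $S$ gives
\[
\|G\|_*^2=\mu^2+2\kappa^2\langle g_\tau,V\rangle_*+O(\kappa^4).
\]
So we can fix $\kappa>0$ with $\mu_1:=\|G\|_*<\mu$.

\paragraph{Step 2: the problem.}
Fix $A>\tau(1+|s_0|)$. For $\delta\in(0,A)$, to be chosen small, let $f^*=(3A+\delta)\,T(h)$ in the four-node model. By linear independence, at any point of $\mc H^*$ the nodes with $h_j=\pm h$ have signed output weights summing to $3A+\delta$. Since $|Q_j|\le A$, all four nodes are of this kind. Hence the problem is slack, and $L$ equals $\Omega_0:=2\tau$ on $\mc H^*$. We verify Lemma~\ref{lem:crit} with $N=2$.

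\paragraph{Step 3: condition (i).}
Fix $\delta$, and let $\alpha\in\mc W_0$ with $\mc E=\mc E(\alpha)\to0$. After sign flips, $h_j=h+y_j$, where $y_j=x_jh+b_j$ and $\eta:=\max_j(|x_j|+|b_j|)\to0$. Moreover $\sum_jQ_j=3A+\delta+o(1)$, so $\delta-o(1)\le Q_j\le A$. With $g=\sum_jQ_jy_j^2$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
f_\alpha-f^*=\Big[q+\Big(\sum_jQ_j-3A-\delta\Big)T(h)+\Big(\sum_jQ_jy_j\Big)T'(h)\Big]+\frac12\,g\,T''(h)+O(\eta^3).
\end{equation}
The bracket lies in $\mc T$. The quadratic $g$ is a sum of squares with weights bounded below, so $\|g\|_*\asymp\eta^2$. Its leading coefficient is $\sum_jQ_jx_j^2$. Applying $I-\Pi$ to \eqref{eq:taylor} therefore gives
\[
\mc E^{1/2}\ge\big(\tfrac12-o(1)\big)\|g\|_*\ge\big(\tfrac12-o(1)\big)\,\mu\sum_jQ_jx_j^2\ge\big(\tfrac12-o(1)\big)\,\mu\delta\max_jx_j^2 .
\]
In particular $\eta^2=O(\mc E^{1/2})$, so the bracket in \eqref{eq:taylor} has norm $O(\mc E^{1/2})$. Its coefficient of $hT'(h)$ gives $\sum_jQ_jx_j=O(\mc E^{1/2})$.

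By the Cauchy--Schwarz inequality, $L(\alpha)=\tau(\sum_j(1+x_j)^2)^{1/2}\ge2\tau+\frac\tau2\sum_jx_j$. The numbers $1-Q_j/A$ are nonnegative, and for small $\mc E$ their sum is at most one. Hence
\begin{align*}
\Omega_0-L(\alpha)&\le-\frac\tau2\sum_j\Big(1-\frac{Q_j}A\Big)x_j+O(\mc E^{1/2})\\
&\le\frac\tau2\max_j|x_j|+O(\mc E^{1/2})\le\frac{\tau+o(1)}{\sqrt{2\delta\mu}}\;\mc E^{1/4}.
\end{align*}
So condition (i) holds with any $a>\tau/\sqrt{2\delta\mu}$.

\paragraph{Step 4: condition (ii).}
In this step $C$ does not depend on $\delta$. Let $(e_j)_{j=2}^4$ and $(e'_j)_{j=2}^4$ be orthonormal vectors, each with coordinate sum zero. For small $r>0$, take $q=0$, $Q=(\delta,A,A,A)$ and $h_j=h+y_j$, where
\[
y_1=-r(h-m),\qquad y_j=r\Big(\frac{\delta}{3A}(h-m)+\sqrt{\frac\delta A}\,\big(e_j\sqrt d+e'_j\kappa z_1\big)\Big),\quad j=2,3,4.
\]
Then
\[
\sum_jQ_jy_j=0,\qquad g:=\sum_jQ_jy_j^2=\delta r^2\Big(G+\frac{\delta}{3A}(h-m)^2\Big).
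\]
The expansion \eqref{eq:taylor} remains valid, and it gives $f_\alpha-f^*=\frac12gT''(h)+O(r^3)$.

Changing $q$, $Q_1$ and the two coefficients of $y_1$ by $O(r^2)$ adds any prescribed element of $\mc T$ of size $O(r^2)$ to $f_\alpha$, up to an error $O(r^3)$. These four parameters are interior, so the change is feasible. We use it to subtract $\frac12\Pi(gT''(h))$. For all sufficiently small $r$, the resulting point satisfies
\[
\mc E(\alpha)^{1/2}\le\tfrac12\,\delta r^2(\mu_1+C\delta).
\]
It also has $\|u\|=2\tau-\frac{\tau r}2(1-\delta/A)+O(r^2)$ and $\|v^{[:,1]}\|=r\kappa\sqrt{\delta/A}$, and the other columns of $v$ vanish. Therefore $\Omega_0-L(\alpha)\ge\frac{\tau r}2(1-C\sqrt\delta)$. Setting $t^2=\frac12\delta r^2(\mu_1+C\delta)$, we obtain condition (ii) with
\[
b=\frac{\tau\,(1-C\sqrt\delta)}{\sqrt{2\delta(\mu_1+C\delta)}} .
\]
Since $\mu_1<\mu$, we have $b>\tau/\sqrt{2\delta\mu}$ for small $\delta$. Choose $a$ between these two numbers and apply Lemma~\ref{lem:crit}. \qed

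\end{document}
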